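# Optimal change point localization in dynamic block models with rapidly changing connectivity

Claude

*Autonomous unpublished manuscript*

**Abstract**

Liu [2018] proposed a likelihood ratio method for change points in a sequence of stochastic block models, with a consistency theorem for long stationary segments. Later work obtained rates, under conditions that make each segment pay for learning a new network. We show that only changes of membership need to pay this price. Suppose that there are $n$ nodes and $K$ communities, that memberships last at least $\Delta$ steps, and that connectivities last at least $w\ge1$ steps. For a change of squared standardized size $s$, put $r=1/s+K^2/(ws^2)$. Among $T$ networks, all membership changes are found once $\Delta\gtrsim r\,(n\log K+\log(T/\Delta))$, even if the connectivity changes at every step. Connectivity changes are found as well once $w\gtrsim r\log(T/w)$. Each localization error has an exponential tail on the scale $r$. We prove lower bounds that match the rate and both spacing conditions up to constants. The upper bounds need no balance, rank or minimum density condition.

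## 1 Introduction

A sequence of networks on a common set of nodes can change in two ways. Nodes can move between communities, or the strength of the connections between communities can change. These often happen at different speeds. In brain networks ordered by age, for example, connection strengths vary from subject to subject, while the grouping of regions may last for years.

Liu [2018] fits a block model to the averaged network on each side of a candidate time and maximizes the gain in likelihood. Theorems 3.1 and 3.2 there state that, for fixed models, the maximizer is within $o(T)$ of a true change point. The benchmark since then is Wang et al. [2021]. If changes have squared standardized size $\kappa$ and are $w$ apart, they obtain error $\log^2T/\kappa$ when $w\kappa\gtrsim Kn\log^{2+2\xi}T$, for any $\xi>0$.

Both results need a long stationary segment on each side of every change. If the connectivity moves quickly, such segments do not exist, and averaging can cancel the community structure completely. We remove this requirement by giving memberships and connectivities separate time scales, $\Delta$ and $w$. All our results are expressed through

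$$r(s)=\frac1s+\frac{K^2}{ws^2}.\tag{1}$$

1. **Membership changes.** They are counted correctly and located with error $O_P(r)$ if $\Delta\gtrsim r\,(n\log K+\log(T/\Delta))$. Every $w\ge1$ is allowed, as are splits and merges.

2. **All changes.** If also $w\gtrsim r\log(T/w)$, the same holds for changes of either kind. For bounded $K$ and $\Delta\ge nw$, it suffices that $w\kappa\gtrsim\log T$. This improves the benchmark condition by more than a factor $n$.

3. **Optimality.** The rate and the spacing conditions cannot be improved beyond constants, in the ranges stated in Theorem 3.3.

The results are statistical rather than computational: one step of our method searches over all partitions.

Section 2 introduces the model and the score that replaces the log likelihood. Section 3 reviews related work and gives the algorithms and theorems. Section 4 lists open questions, and Appendix A contains the proofs.

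## 2 Background information

### 2.1 Stochastic block model (SBM)

Fix $K\ge2$. Let $\mathcal G$ be the set of partitions of $\{1,\dots,n\}$ into at most $K$ communities, each with at least three nodes. An SBM (Holland et al. [1983]) is given by $g\in\mathcal G$ and a symmetric connectivity matrix $B$. Put $P_{ij}=B_{g(i)g(j)}$, including for $i=j$. The edges $A_{ij}$, $i<j$, are independent Bernoulli$(P_{ij})$ variables. We assume that all probabilities are at most $\rho\in(0,1]$.

We use $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for sums over pairs $i<j$, and the subscript $F$ for sums over all entries. A partition $g$ divides the pairs into at most $K^2$ *cells*, according to the communities of their endpoints. Let $\Pi_g$ average over each cell. The *loss* of $g$ is

$$\ell(P,g)=\|P-\Pi_gP\|^2/\rho .$$

**Lemma 2.1.** *Let $P$ come from an SBM, and let $d(i,j)$ be the squared Euclidean distance between its rows $i$ and $j$. For every $g\in\mathcal G$,*

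$$\rho\,\ell(P,g)\le\sum_{\mathcal C\in g}\frac1{2|\mathcal C|}\sum_{i,j\in\mathcal C}d(i,j)\le20\rho\,\ell(P,g).$$

### 2.2 A truncated score

Let $(Y_e)$ be finitely many independent counts. Each is a sum of $h$ independent Bernoulli variables with means at most $\rho$. For a set $E$ of at least two indices, put

$$S_E=\sum_{e\in E}Y_e,\qquad U_E=S_E^2-\sum_{e\in E}Y_e^2,\qquad \mu_E=h\rho|E|.$$

For a partition $\mathcal P$ of the indices into such sets, and $0<\lambda\le1/4$, define

$$F^\lambda(\mathcal P)=\sum_{E\in\mathcal P}\frac{U_E}{h\rho(|E|-1)}\min\Big\{1,\frac{\mu_E}{\lambda S_E}\Big\}.\tag{2}$$

The minimum is 1 if $S_E=0$. This is a least squares score with its diagonal removed and its growth made linear for large counts. Write $y_e=\mathbb EY_e$, let $\bar y_E$ be the average of $y_e$ over $E$, and put

$$V(\mathcal P)=\frac1{h\rho}\sum_{E\in\mathcal P}\sum_{e\in E}(y_e-\bar y_E)^2 .$$

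**Lemma 2.2.** *There are absolute constants $c_0,C>0$ such that, if $\mathcal P$ and $\mathcal Q$ have at most $N$ sets each and $\theta=c_0\lambda$, then*

$$\log\mathbb E\exp\big(\theta[F^\lambda(\mathcal P)-F^\lambda(\mathcal Q)]\big)\le\theta\big[3V(\mathcal Q)-\tfrac12V(\mathcal P)+C\lambda N\big].$$

Fitting $N$ nuisance parameters therefore costs only $\lambda N$, where $\lambda$ may be very small. This holds however sparse the counts are.

## 3 Change point detection algorithms

### 3.1 Related works

Wang et al. [2021] prove consistency when $w\kappa\gtrsim n\log^{2+2\xi}T$, as well as the refined rate quoted above. They assume $n\rho\ge\log n$ and use two independent copies of the data. Their algorithms run in polynomial time and cover models beyond the SBM. They also remark that exhaustive search would replace $Kn$ by $n+K^2$. Their lower bound $w\kappa\gtrsim n$ uses a partition that is seen in only one segment, so it does not conflict with our results.

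Bhattacharjee et al. [2020] obtain error $O_P(1/\kappa)$ for a single change, under conditions on the signal or the clustering error. Bhattacharyya et al. [2020] and Enikeeva and Klopp [2021] give detection thresholds in operator norm. These results also rely on a constant mean between changes.

The closest formulation to our membership problem is that of Zhang et al. [2025]. They let the probabilities vary inside a piecewise constant subspace and track that subspace spectrally. For a fixed membership, Lei et al. [2020] use layerwise least squares, and Lei and Lin [2023] remove diagonal bias from squared adjacency matrices. Lei et al. [2023] find the recovery threshold for two communities whose contrast has a random sign in each layer. To our knowledge, the rate (1) and the two spacing thresholds have not been established before.

Several of our tools come from earlier work. Projecting on an estimated direction follows Wang and Samworth [2018] and Wang et al. [2021]. Gaussian counterparts of the exponential tails and of the condition on $w$ appear in Verzelen et al. [2023] and Pilliat et al. [2023]. Lemma A.1(i) is the entropy method of Bobkov and Ledoux [1998] and Boucheron et al. [2003]. Our lower bound extends the random signs of Lei et al. [2023], using overlap matrices as in Banks et al. [2016].

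### 3.2 Problem setting

We observe independent networks $A_1,\dots,A_T$. Network $A_t$ follows an SBM with partition $g_t$ and probability matrix $P_t$. Write $\ell_t(g)=\ell(P_t,g)$, and $d_t$ for the squared row distances of $P_t$.

A *change point* is a time $\tau$ with $P_\tau\ne P_{\tau+1}$. The change points cut $\{1,\dots,T\}$ into *regimes*, which have length at least $w$. Time is also divided into unknown intervals of length at least $\Delta$, called *eras*, on which $g_t$ is constant. The size of a change and the size of its membership part are

$$\kappa_\tau=\|P_{\tau+1}-P_\tau\|^2/\rho,\qquad \delta_\tau=\ell_\tau(g_{\tau+1})+\ell_{\tau+1}(g_\tau).$$

Each term of $\delta_\tau$ is at most $\kappa_\tau$. In a split or a merge, one term is zero.

The algorithms take $K,\rho,w,\Delta$ and a level $\alpha\in(0,1)$ as inputs. They do not need the sizes of the changes. Put

$$x=n\log K+\log\frac{T}{\Delta\alpha},\qquad z=1+\log\frac T{w\alpha},$$

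$$\eta=\frac x\Delta+K\sqrt{\frac x{w\Delta}},\qquad\zeta=\frac{z+K\sqrt z}w .$$

Let $h=\max\{1,\lfloor w/64\rfloor\}$, $M=\lfloor\Delta/(32h)\rfloor$ and $H=Mh$. *Batch* $b$ is the interval $((b-1)h,bh]$, and *window* $j$ is $((j-1)H,jH]$. Let $Y^b$ be the sum of the networks in batch $b$, and let $F_b^\lambda(g)$ be its score (2) for the cells of $g$. Finally, put

$$\lambda(s)=c_1\min\{1,hs/K^2\}.$$

The tuning constants $c_1,\beta,C_1,C_2,C_3$ are fixed in the proofs. Any step that needs data outside $\{1,\dots,T\}$, or that has $s\le0$, is skipped.

### 3.3 Membership changes

Let $\lambda_1=\frac14\min\{1,\sqrt{x/M}/K\}$. Let $\hat g_j$ maximize $\sum_bF_b^{\lambda_1}(g)$ over $\mathcal G$, where $b$ runs over the batches of window $j$. With the same range of $b$, define

$$\hat\ell_j(g)=\frac1H\sum_b\big[F_b^{\lambda_1}(\hat g_j)-F_b^{\lambda_1}(g)\big],\qquad \gamma(i,j)=\max\{\hat\ell_j(g):\hat\ell_i(g)\le C_1\eta\}.$$

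Thus $\gamma(i,j)$ is large when some partition fits window $i$ but not window $j$.

**Algorithm 1.**

1. Flag $j$ if $\gamma(j-1,j+1)+\gamma(j+1,j-1)>C_2\eta$. Keep a flagged $j$ if neither $j-1$ nor $j-2$ is flagged. Run the remaining steps for each kept $j$.
2. Let $g^-$ attain $s^+=\gamma(j-8,j+8)$, and let $g^+$ attain $s^-=\gamma(j+8,j-8)$. Put $s=s^-+s^+$. Put $\sigma=1$ if $s^-\ge s^+$, and $\sigma=-1$ otherwise.
3. Let $\hat k$ maximize, over $(j-1)M\le k\le(j+1)M$,
$$\sum_{b=(j-1)M+1}^k\big[F_b^{\lambda(s)}(g^-)-F_b^{\lambda(s)}(g^+)-\sigma\beta hs\big].$$
4. If $h=1$, report $\hat k$. Otherwise report $\mathrm{Refine}(\hat k,g^-,g^+,s)$, defined in Section 3.5.

The offset in step 3 handles splits and merges, where the finer partition fits both sides.

### 3.4 Changes of either kind

For batch $b$, let $j=\lceil b/M\rceil$, and let $\mathcal D_b$ consist of those of $\hat g_{j-8},\hat g_{j+8}$ that exist. Use the scores with $\lambda_2=\frac14\min\{1,\sqrt z/K\}$. For two batches $a,a'$, let $F_{a,a'}(g)$ be the score of their combined counts for the pooled sets $\{a,a'\}\times E$, where $E$ runs over the cells of $g$. Our analogue of Liu's likelihood ratio is

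$$\Gamma_b(a,a')=\frac1h\Big[\max_{g\in\mathcal D_b}F_a(g)+\max_{g\in\mathcal D_b}F_{a'}(g)-\max_{g\in\mathcal D_b}F_{a,a'}(g)\Big].$$

**Algorithm 2.** If $h=1$, report every $b$ with $\Gamma_b(b,b+1)>C_3(\eta+\zeta)$. Otherwise:

1. Flag $b$ if $\Gamma_b(b-1,b+1)>C_3(\eta+\zeta)$. Keep a flagged $b$ if neither $b-1$ nor $b-2$ is flagged.
2. For each kept $b$, put $s=\Gamma_b(b-5,b+5)$, and let $g^-,g^+$ attain its first two maxima. Report $\mathrm{Refine}(b,g^-,g^+,s)$.

### 3.5 Local refinement

Given $(k,g^-,g^+,s)$, put $\lambda=\lambda(s)$. With entrywise minima, define

$$\phi^-=\min\Big\{1,\frac{\lambda\Pi_{g^-}Y^{k-3}}{h\rho}\Big\},\qquad\phi^+=\min\Big\{1,\frac{\lambda\Pi_{g^+}Y^{k+4}}{h\rho}\Big\}.$$

Let $\phi=\phi^+-\phi^-$ and $\hat m=\langle\phi,Y^{k-2}+Y^{k+3}\rangle/(2h)$. Then $\mathrm{Refine}(k,g^-,g^+,s)$ is a minimizer, over $(k-2)h\le t\le(k+2)h$, of

$$\sum_{i=(k-2)h+1}^t\big(\langle\phi,A_i\rangle-\hat m\big).$$

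### 3.6 Theoretical results

#### 3.6.1 Membership changes

**Assumption 1.** *Regimes have length at least $w\ge1$, and eras have length at least $\Delta\ge\max\{w,32\}$. Whenever $t$ and $t'$ are in the same era, $g_t=g_{t'}$ and $d_t(i,j)\le L\,d_{t'}(i,j)$ for all $i,j$.*

The last condition says that two communities remain comparably distinct throughout an era. It holds with $L=1$ if the connectivity is constant on each era. It also holds for $B_t=a_t\mathbf1\mathbf1^T+b_tB$, with arbitrary $a_t$ and arbitrary signs of $b_t$, if $b_t^2$ varies by a factor of at most $L$. Some such condition is needed to give $\Delta$ a meaning, since a constant matrix is compatible with every partition.

In Theorems 3.1 and 3.2, all constants depend only on $L$, including the tuning constants.

**Theorem 3.1.** *Suppose that Assumption 1 holds and that every boundary $\tau$ between eras satisfies*

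$$\Delta\ge C_0\,x\,r(\delta_\tau).$$

*Then there is an event $\mathcal E$, of probability at least $1-\alpha$, on which Algorithm 1 reports one estimate $\hat\tau$ for each boundary $\tau$ and nothing else. For every boundary and every $u\ge1$,*

$$\mathbb P\big(\mathcal E\cap\{|\hat\tau-\tau|\ge u\}\big)\le C\exp\big(-cu/r(\delta_\tau)\big).$$

The proof first uses Lemma 2.2 to estimate the loss of every partition, up to constant factors and an additive error $\eta$. This is where $n\log K$ is spent. Localization then compares only two partitions on fresh data, so it involves no union bound over $\mathcal G$.

#### 3.6.2 Changes of either kind

In the next theorem, the membership need not change at the boundary between two eras.

**Theorem 3.2.** *Suppose that Assumption 1 holds and that every change point $\tau$ satisfies*

$$\Delta\ge C_0\,x\,r(\kappa_\tau)\qquad\text{and}\qquad w\ge C_0\,z\,r(\kappa_\tau).$$

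*Then there is an event $\mathcal E$, of probability at least $1-\alpha$, on which Algorithm 2 reports one estimate $\hat\tau$ for each change point $\tau$ and nothing else. For every change point and every $u\ge1$,*

$$\mathbb P\big(\mathcal E\cap\{|\hat\tau-\tau|\ge u\}\big)\le C\exp\big(-cu/r(\kappa_\tau)\big).$$

The usual model is the case in which the eras are the regimes, so that $\Delta=w$ and $L=1$. The two conditions then reduce to $w\kappa\gtrsim x+K\sqrt x$. With $\alpha=1/T$, this is weaker than the condition $w\kappa\gtrsim Kn\log^{2+2\xi}T$ of Wang et al. [2021]. Under their condition, each of our errors is $O_P(1/\kappa)$ and the largest is $O_P(\log T/\kappa)$.

For the fixed models of Liu [2018], $r$ is bounded. Take $\alpha=T^{-2}$ and any spacing of at least $C\log T$. Each error is then $O_P(1)$. By the Borel–Cantelli lemma, almost surely for large $T$, the number of changes is correct and all errors are $O(\log T)$.

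#### 3.6.3 Lower bounds

Call a sequence *admissible* if it satisfies Assumption 1. Call a family of sequences *undetectable* if, for some constant sequence, every test between that sequence and the family has worst-case error probabilities summing to at least $3/4$.

**Theorem 3.3.** *There are absolute constants $c_*,C_*>0$ such that the following hold whenever $L\ge C_*$, $n\ge8K$, $T\ge5\Delta$, $\Delta\ge\max\{w,32\}$ and $0<s\le c_*n^2\rho$.*

*(a) Let $u=\lfloor c_*\min\{r(s),\Delta\}\rfloor$. For every estimator, there is an admissible sequence with a single era boundary $\tau$ such that $\delta_\tau\ge s$ and $\mathbb P(|\hat\tau-\tau|\ge u/2)\ge1/4$. If $r(s)\le w$, the sequence can be chosen so that every change point has $\kappa\ge s$.*

*(b) Suppose that $n\ge C_*K^2\log K$, $w\le\Delta/\log^2K$, and*

$$\Delta\le c_*\,r(s)\big(n\log K+\log(T/\Delta)\big).$$

*Then the admissible sequences with at least two eras and $\delta_\tau\ge s$ at every boundary are undetectable.*

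*(c) Suppose that $T\ge C_*w$ and $w\le c_*r(s)\log(T/w)$. Then the admissible sequences with one era and two change points, both with $\kappa\ge s$, are undetectable.*

For fixed $\alpha$, part (a) matches the rate in both upper bounds. Part (b) matches the condition of Theorem 3.1, and part (c) matches the second condition of Theorem 3.2.

## 4 Next steps

**Computation.** Computing $\hat g_j$ and $\gamma$ requires a search over $\mathcal G$, which may be unavoidable. Take $K=2$, $w=1$, $T\asymp\Delta$ and $\delta\asymp n^2\rho\gtrsim1$. Our condition is then $n\rho\Delta\gtrsim1$. Lei et al. [2023] give low-degree evidence that efficient detection in this setting needs $n\rho\sqrt\Delta\gtrsim1$, up to logarithms. The efficient threshold for general $w$ and $K$ remains open.

**Adaptation.** Our algorithms adapt to the sizes of the changes, but they take bounds on $K,\rho,w,\Delta$ and $L$ as given. It would be useful to choose these from the data.

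**Many communities.** The upper bounds hold for every $K$. We have not determined the spacing threshold outside the range of Theorem 3.3(b).

## Appendices

## A Proofs

Unnumbered constants $c,C$ may change from line to line. They never depend on $C_0$ or $c_*$, which are chosen last.

### A.1 The loss and the score

*Proof of Lemma 2.1.* Let $\Lambda$ be the $n\times n$ projection that averages within the communities of $g$. The middle expression in the lemma equals $\|(I-\Lambda)P\|_F^2$. The first inequality follows from

$$2\rho\,\ell(P,g)\le\|P-\Lambda P\Lambda\|_F^2\le2\|(I-\Lambda)P\|_F^2.$$

For the second, extend $\Pi_gP$ to a symmetric matrix $Q$ that is constant on the blocks of $g$, and put $X=P-Q$. Take permutations $\pi,\pi'$ without fixed points, where $\pi$ preserves the true communities and $\pi'$ preserves those of $g$. If $\pi i=\pi'i$, then $X_{ii}=X_{i,\pi i}$. Otherwise

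$$X_{ii}=X_{i,\pi i}+X_{\pi'i,i}-X_{\pi'i,\pi i}.$$

Each index pair on the right is off the diagonal and is an injective function of $i$. Hence $\sum_iX_{ii}^2\le9\sum_{i\ne j}X_{ij}^2$. Since $(I-\Lambda)Q=0$, we get $\|(I-\Lambda)P\|_F^2\le\|X\|_F^2\le20\rho\,\ell(P,g)$. □

For a function $\Phi$ of Bernoulli variables $X_a$, let $\partial_a\Phi$ be its value with $X_a=1$ minus its value with $X_a=0$.

**Lemma A.1.** *(i) If the $X_a$ are independent with means at most $\rho$, and $|\partial_a\Phi|\le1$ for all $a$, then*

$$\log\mathbb Ee^{\Phi-\mathbb E\Phi}\le\log\mathbb E\exp\Big(6\rho\sum_a(\partial_a\Phi)^2\Big).$$

*(ii) Let $\xi$ be a centered sum of independent Bernoulli variables with total mean at most $\mu$. For $0<\lambda\le1/4$, put $\psi(\xi)=\min\{\xi^2,\mu^2/\lambda^2\}/\mu$. Then $\log\mathbb Ee^{t\psi(\xi)}\le Ct$ for $0\le t\le\lambda/4$.*

*Proof.* (i) Let $W=6\rho\sum_a(\partial_a\Phi)^2$ and $0<t\le1$. By Jensen's inequality, the entropy of $e^{t\Phi}$ in the variable $X_a$ is at most the covariance of $t\Phi$ and $e^{t\Phi}$ in that variable. This is at most $3\rho t^2(\partial_a\Phi)^2e^{t\Phi}$. Tensorization and the variational formula for entropy give

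$$\mathrm{Ent}(e^{t\Phi})\le\frac{t^2}2\mathbb E[We^{t\Phi}]\le\frac{t^2}2\big[\mathrm{Ent}(e^{t\Phi})+\mathbb Ee^{t\Phi}\log\mathbb Ee^W\big].$$

Therefore

$$\frac d{dt}\Big(\frac1t\log\mathbb Ee^{t\Phi}\Big)=\frac{\mathrm{Ent}(e^{t\Phi})}{t^2\,\mathbb Ee^{t\Phi}}\le\log\mathbb Ee^W.$$

Integrate over $(0,1]$.

(ii) Suppose first that $\mu\le1$. Since $t\psi\le|\xi|/4$ and $\mathbb Ee^{\pm\xi}\le e^\mu$,

$$\mathbb Ee^{t\psi}-1\le\frac t\mu\mathbb E[\xi^2e^{|\xi|/4}]\le\frac{Ct}\mu\mathbb E[\cosh\xi-1]\le Ct.$$

Now let $\mu>1$. The event $\psi>y$ requires $\sqrt{\mu y}<\min\{|\xi|,\mu/\lambda\}$. Bernstein's inequality bounds its probability by both $2e^{-\lambda y/2}$ and $2e^{-y/(2+2\sqrt y)}$, and hence by their geometric mean. Integrating against $te^{ty}\,dy$ gives $\mathbb Ee^{t\psi}-1\le Ct$. □

*Proof of Lemma 2.2.* Put $\nu=h\rho$. Define $R(\mathcal P)$ as $V(\mathcal P)$, but with the term of each set $E$ multiplied by $|E|/(|E|-1)$. Then $V\le R\le2V$. For one set $E$ we drop subscripts, write $m=|E|$ and $v=\mu/\lambda$, and let $f$ be its term in (2). Note that $\nu(m-1)\ge\mu/2$.

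**Part 1: the mean.** We have

$$\mathbb EU=(m-1)\sum_ey_e^2-m\sum_e(y_e-\bar y)^2.$$

Without truncation, the score therefore has mean $\sum_ey_e^2/\nu-R(\mathcal P)$. Since $U\le S(S-1)$, truncation lowers $\mathbb Ef$ by at most $(2/\mu)\,\mathbb E[(S-1)_+(S-v)_+]$. This last expectation is at most $C\mu^2/v$ in each of the following cases.

- If $v\le4$, it is at most $\mathbb E[S(S-1)]\le\mu^2$.
- If $v>4$ and $\mu\le1$, it is at most $(2/v)\,\mathbb E[S(S-1)(S-2)]\le2\mu^3/v$.
- If $\mu>1$, then $S>v$ implies $S-\mathbb ES\ge S/2$. So it is at most $16\,\mathbb E(S-\mathbb ES)^4/v^2\le64\mu^2/v^2$.

The bias of each term thus lies in $[0,C\lambda]$, and

$$\mathbb E[F^\lambda(\mathcal P)-F^\lambda(\mathcal Q)]\le R(\mathcal Q)-R(\mathcal P)+C\lambda N.\tag{3}$$

**Part 2: the increments.** Let $X_a$ be a summand of $Y_e$, with $e\in E$. Let $S',U'$ be the values of $S,U$ when $X_a=0$. With $\chi(S)=\min\{1,v/S\}$,

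$$\nu(m-1)\,\partial_af=2(S-Y_e)\chi(S'+1)-U'\,[\chi(S')-\chi(S'+1)].$$

The first term lies in $[0,2v]$. The subtracted term lies in $[0,v]$, because $U'\le S'^2$ and $\chi(S')-\chi(S'+1)\le\chi(S')/(S'+1)$. Hence $|\partial_af|\le4/\lambda$.

Put

$$t_e=\frac{2\,\mathbb E(S-Y_e)}{\nu(m-1)}\in[0,2],$$

so that $|\partial_af-t_e|\le5v/\mu$. Let $\xi$ and $\xi'$ be the centered versions of $S-Y_e$ and $S'$. If $S'=0$ or $S'+1\le v$, truncation has no effect on $\partial_af$, and $|\partial_af-t_e|\le4|\xi|/\mu$. Otherwise $S'>v/2$, so $\xi'\ge v/4$. In all cases,

$$\mu(\partial_af-t_e)^2\le400\,[\psi(\xi)+\psi(\xi')].\tag{4}$$

Let $Z(\mathcal P)$ be the sum of $\rho(\partial_af-t_e)^2$ over all Bernoulli variables, each taken with its own set. A set contains $\mu/\rho$ variables, so its contribution is the average of the left side of (4) over those variables. Different sets are independent. Jensen's inequality, Cauchy–Schwarz and Lemma A.1(ii) give

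$$\log\mathbb Ee^{tZ(\mathcal P)}\le CtN\qquad(0\le t\le c\lambda).$$

**Part 3: concentration.** We have

$$t_e-\frac{2y_e}\nu=\frac{2m(\bar y-y_e)}{\nu(m-1)},\qquad\text{so}\qquad\rho\sum_a\Big(t_e-\frac{2y_e}\nu\Big)^2\le8R(\mathcal P).$$

Let $\Phi=\theta[F^\lambda(\mathcal P)-F^\lambda(\mathcal Q)]$. Then $|\partial_a\Phi|\le8c_0\le1$. The quantity $2y_e/\nu$ is the same for both partitions and cancels, so

$$\rho\sum_a(\partial_a\Phi)^2\le4\theta^2\big[8R(\mathcal P)+8R(\mathcal Q)+Z(\mathcal P)+Z(\mathcal Q)\big].$$

For small $c_0$, Lemma A.1(i) and Cauchy–Schwarz give

$$\log\mathbb Ee^{\Phi-\mathbb E\Phi}\le192\theta^2[R(\mathcal P)+R(\mathcal Q)]+C\theta^2N.$$

Take $c_0$ so that $192\theta\le1/2$, add $\theta$ times (3), and use $V\le R\le2V$. □

### A.2 Upper bounds

By construction, $w/128\le h\le w$ and $\Delta/64\le H\le\Delta/32$. If $h\ge2$, then $w\ge64h$ and $M\ge2$. Also $s\lambda(s)\asymp1/r(s)$.

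**Lemma A.2.** *There is an absolute $c_2>0$ with the following property. Let $h\ge2$, and let $\tau$ be a change point of size $\kappa$. Fix $(k,g^-,g^+,s)$ such that*

$$|kh-\tau|\le2h,\qquad \max\{\ell_\tau(g^-),\ell_{\tau+1}(g^+)\}\le\kappa/64,\qquad\lambda=\lambda(s)\le c_2\min\{1,h\kappa/K^2\}.$$

*Then $\hat\tau=\mathrm{Refine}(k,g^-,g^+,s)$ satisfies $\mathbb P(|\hat\tau-\tau|\ge u)\le Ce^{-c\lambda\kappa u}$ for all $u\ge1$.*

*Proof.* The only change in batches $k-3,\dots,k+4$ is $\tau$. Put $D=P_{\tau+1}-P_\tau$. Let $\phi_0^\pm$ be the means of $\phi^\pm$ before truncation, and put $\phi_0=\phi_0^+-\phi_0^-$. Then $\|\rho\phi_0/\lambda-D\|\le\|D\|/4$, so

$$\langle\phi_0,D\rangle\ge\tfrac34\lambda\kappa,\qquad\rho\|\phi_0\|^2\le2\lambda^2\kappa.$$

**Part 1: the direction.** On a cell $E$, the untruncated value $Z=\lambda S_E/\mu_E$ has mean at most $1/2$. Hence $\mathbb E(Z-1)_+\le\mathrm{Var}(Z)/2\le\lambda^2/(2\mu_E)$. The entries of $D$ are bounded by $\rho$, so

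$$|\langle\mathbb E\phi-\phi_0,D\rangle|\le\lambda^2K^2/h\le\lambda\kappa/8.$$

One edge in cell $E$ changes $h\langle\phi,D\rangle$ by at most $\lambda|\bar D_E|/\rho\le1$. The sum of the squared increments, multiplied by $\rho$, is at most $2\lambda^2h\kappa$. By Lemma A.1(i), $\langle\phi,D\rangle\ge\lambda\kappa/2$ except with probability $e^{-\lambda h\kappa/16}$.

Next, $h\rho\|\phi^\pm-\phi_0^\pm\|^2\le\lambda^2\sum_E\psi(S_E-\mathbb ES_E)$. By Lemma A.1(ii) with $t=\lambda/4$, this sum is at most $CK^2+4h\kappa$, except with probability $e^{-\lambda h\kappa}$. In that case $\rho\|\phi\|^2\le Cc_2\lambda\kappa\le\lambda\kappa/32$.

**Part 2: the walk.** Condition on a $\phi$ with these two properties. Its entries lie in $[-1,1]$. Thus, for $t$ in batches $k-2,\dots,k+3$,

$$\log\mathbb Ee^{\pm\langle\phi,A_t-P_t\rangle}\le\rho\|\phi\|^2\le\lambda\kappa/32.$$

It follows that $\hat m$ is within $\lambda\kappa/8$ of $\langle\phi,P_\tau+P_{\tau+1}\rangle/2$, except with probability $2e^{-c\lambda h\kappa}$. Given such an $\hat m$, the walk has drift at most $-\lambda\kappa/8$ up to $\tau$ and at least $\lambda\kappa/8$ afterwards. The maximal inequality for nonnegative supermartingales bounds the probability of $|\hat\tau-\tau|\ge u$ by $2e^{-3\lambda\kappa u/32}$.

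The error never exceeds $4h$. For $u\le4h$, the exceptional probabilities above are also at most $Ce^{-c\lambda\kappa u}$. □

*Proof of Theorem 3.1.* **Part 1: estimating all losses.** For a batch $b$ with average probability matrix $\bar P_b$, the quantity $V$ of Lemma 2.2 is $V_b(g)=h\,\ell(\bar P_b,g)$. By Lemma 2.1, $\ell_t(g)\le20L\,\ell_{t'}(g)$ within an era.

Consider $m$ consecutive batches inside an era, where $m\ge2$ or $h=1$. At least a third of them lie inside a regime, since two adjacent batches cannot both straddle a change. Using this for the lower bound and convexity for the upper bound, we get

$$c\,mh\,\ell_t(g)\le\sum_bV_b(g)\le C\,mh\,\ell_t(g)\quad\text{for all $t$ in the era.}\tag{5}$$

Let window $j$ lie inside an era with partition $g^*$, so that $V_b(g^*)=0$. Apply Lemma 2.2 to $g$ and $g^*$ in both orders, and multiply over the batches of the window. Take a union bound over at most $K^n$ partitions and $64T/\Delta$ windows. On an event $\mathcal E$ of probability at least $1-\alpha/2$, for all such $j$ and all $g$,

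$$\tfrac12\sum_bV_b(g)-CH\eta\le\sum_b\big[F_b^{\lambda_1}(g^*)-F_b^{\lambda_1}(g)\big]\le3\sum_bV_b(g)+CH\eta.$$

Here we used $\lambda_1MK^2+x/\lambda_1\le C(x+K\sqrt{Mx})\le CH\eta$. In particular, the score of $\hat g_j$ exceeds that of $g^*$ by at most $CH\eta$. By (5),

$$c\,\ell_t(g)-C\eta\le\hat\ell_j(g)\le C\,\ell_t(g)+C\eta\quad\text{for all $g$ and all $t$ in the era.}\tag{6}$$

This part used only Assumption 1.

**Part 2: the scan.** Work on $\mathcal E$, and let $C_1$ be the constant $C$ in (6). For a window $i$ inside an era, the set $\{g:\hat\ell_i(g)\le C_1\eta\}$ contains the true partition. Its members have loss at most $C\eta$ throughout that era. Thus $\gamma(i,j)+\gamma(j,i)\le C_2\eta$ for two windows in one era, with a suitable $C_2$.

For windows in the two eras adjacent to $\tau$, the same sum is at least $c\delta_\tau-C\eta$. The hypothesis gives $\eta\le2\delta_\tau/\sqrt{C_0}$, so this exceeds $C_2\eta$ when $C_0$ is large.

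Let $j_\tau$ be the window containing $\tau$. Then $j_\tau$ is flagged, and every flagged index is within 1 of some $j_\tau$. Distinct $j_\tau$ differ by at least 32. Hence exactly one index is kept for each boundary, and it is $j_\tau-1$ or $j_\tau$.

For both of these values of $j$, the windows $j\pm8$ lie inside the eras adjacent to $\tau$. By (6), step 2 produces

$$\begin{gathered}\ell_\tau(g^-)+\ell_{\tau+1}(g^+)\le C\eta,\qquad c\delta_\tau\le s\le C\kappa_\tau,\\ \ell_\tau(g^+)\ge cs\ \text{ if }\sigma=1,\qquad\ell_{\tau+1}(g^-)\ge cs\ \text{ if }\sigma=-1.\end{gathered}\tag{7}$$

The upper bound on $s$ uses $\ell_{\tau+1}(g^-)\le2\ell_\tau(g^-)+2\kappa_\tau$ and the corresponding bound for $g^+$.

Property (7) depends only on windows $j\pm8$, while steps 3 and 4 use only windows $j-2,\dots,j+3$. It therefore suffices to fix one of the two values of $j$, condition on data in windows $j\pm8$ that satisfy (7), and bound the error of steps 3 and 4. We do not condition on $\mathcal E$.

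**Part 3: localization to a batch.** Put $k_-=\lfloor\tau/h\rfloor$, $k_+=\lceil\tau/h\rceil$, $\lambda=\lambda(s)$, and

$$X_b=F_b^\lambda(g^-)-F_b^\lambda(g^+),\qquad a_b=3V_b(g^+)-\tfrac12V_b(g^-)+C\lambda K^2.$$

By Lemma 2.2, the sequence $\exp\big(c_0\lambda\sum_{b=k_++1}^{k_++m}(X_b-a_b)\big)$ is a supermartingale in $m$. For batches in the search range, with $m\ge2$ or $h=1$, (5) and (7) give

$$\sum_{b=k_++1}^{k_++m}(\sigma\beta hs-a_b)\ge mhs\Big[\sigma\beta+c'\mathbf 1\{\sigma=-1\}-\frac{C\eta}s-Cc_1\Big],$$

where $c'$ depends only on $L$. Choose $\beta=c'/2$, then $c_1$ small, and then $C_0$ large. The bracket is then at least $\beta/2$.

If $\hat k\ge k_++m$, then $\sum_{b=k_++1}^{\hat k}(X_b-\sigma\beta hs)\ge0$. The supermartingale thus reaches $\exp(c_0\lambda mhs\beta/2)$. The left side is symmetric: exchange $g^-$ and $g^+$, and replace $\sigma$ by $-\sigma$. Since $\lambda s\ge c/r(\delta_\tau)$, the maximal inequality gives

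$$\mathbb P(\hat k\ge k_++m\ \text{ or }\ \hat k\le k_--m)\le2e^{-cmh/r(\delta_\tau)}.\tag{8}$$

If $h=1$, this proves the theorem.

**Part 4: refinement.** Let $h\ge2$. If $u>8h$, an error of at least $u$ puts $\hat k$ at distance at least $u/(2h)$ from $[k_-,k_+]$, and (8) applies.

If $u\le8h$, use (8) with $m=2$ to restrict $\hat k$ to $[k_--1,k_++1]$. This interval contains at most four values of $k$. By (7), each satisfies the hypotheses of Lemma A.2 when $c_1$ is small and $C_0$ is large. Sum the resulting bounds, using $\lambda\kappa_\tau\ge c/r(\delta_\tau)$. □

*Proof of Theorem 3.2.* The hypotheses give $\eta+\zeta\le4\kappa_\tau/\sqrt{C_0}$ for every change point.

**Part 1: the candidate partitions.** Let $t$ lie in a batch that Algorithm 2 scores with $\mathcal D_b$, and put $j=\lceil b/M\rceil$. Then $t\in((j-4)H,(j+3)H]$. The era of $t$ contains $[t,t+15H]$ or $[t-15H,t]$, and hence contains window $j+8$ or window $j-8$. When (6) holds, some $g\in\mathcal D_b$ therefore has $\ell_t(g)\le C\eta$. Moreover, $\mathcal D_b$ is independent of the batches scored with it.

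**Part 2: the statistic.** Consider a statistic $\Gamma_b(a,a')$ that the algorithm may use, where each of $a,a'$ lies inside a regime. Let $P,P'$ be their probability matrices, and put $\kappa=\|P-P'\|^2/\rho$.

Let $\mathcal Q$ partition the combined counts by batch and by true cell, so that $V(\mathcal Q)=0$. Only boundedly many partitions $\mathcal P$ enter $\Gamma_b(a,a')$. Condition on $\mathcal D_b$, apply Lemma 2.2 with $N=2K^2$, and take a union bound over at most $128T/w$ values of $b$. With probability at least $1-\alpha/2$, all these partitions satisfy

$$\tfrac12V(\mathcal P)-Ch\zeta\le F(\mathcal Q)-F(\mathcal P)\le3V(\mathcal P)+Ch\zeta.$$

Here we used $\lambda_2K^2+z/\lambda_2\le Ch\zeta$. Let $\mathcal E$ be the event that these bounds and (6) hold.

A separate fit $(g,g')$ has $V=h[\ell(P,g)+\ell(P',g')]$. By Part 1, the best separate score is within $Ch(\eta+\zeta)$ of $F(\mathcal Q)$, and its maximizers have losses at most $C(\eta+\zeta)$.

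A pooled fit has $V=h\kappa/2+2h\,\ell((P+P')/2,g)$. This is always at least $h\kappa/2$, and it is at most $Ch(\kappa+\eta)$ for some $g\in\mathcal D_b$. Consequently,

$$c\kappa-C(\eta+\zeta)\le\Gamma_b(a,a')\le C\kappa+C(\eta+\zeta).\tag{9}$$

**Part 3: conclusion.** Let $C_3$ be the constant $C$ in (9), and take $C_0$ large. If $h=1$, then on $\mathcal E$ the algorithm reports exactly the change points.

If $h\ge2$, the batch $b_\tau$ containing $\tau$ is flagged, and every flagged index is within 1 of some $b_\tau$. Distinct $b_\tau$ differ by at least 64. So exactly one $b\in\{b_\tau-1,b_\tau\}$ is kept for each change point.

For both values of $b$ we have $|bh-\tau|\le h$. On $\mathcal E$, we also have $s\asymp\kappa_\tau$ and $\ell_\tau(g^-)+\ell_{\tau+1}(g^+)\le C(\eta+\zeta)$. These properties depend only on $\mathcal D_b$ and batches $b\pm5$, which are independent of batches $b-3,\dots,b+4$. For small $c_1$, apply Lemma A.2 conditionally and sum over the two values of $b$. □

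### A.3 Lower bounds

*Proof of Theorem 3.3.* **Part 1: the prior.** Let $q=\lfloor K/2\rfloor$. Let $\Omega$ be the set of symmetric $q\times q$ sign matrices $G$ such that $\|G\|_{op}\le C\sqrt q$ and any two rows agree in at least $cq$ places and disagree in at least $cq$ places.

For suitable constants, $\Omega$ contains a fixed positive fraction of all symmetric sign matrices. For large $q$, this follows from Hoeffding's inequality and the standard norm bound for random sign matrices. For bounded $q$, it suffices that $\Omega$ is nonempty: take a symmetric Hadamard matrix if $q\le2$, and $\mathbf1\mathbf1^T-2I$ otherwise.

Let $G$ be uniform on $\Omega$. Since $\Omega=-\Omega$, every linear form $X=\sum_{k\le l}v_{kl}G_{kl}$ satisfies

$$\mathbb Ee^X=1+\mathbb E(\cosh X-1)\le1+C(e^{|v|^2/2}-1)\le e^{C|v|^2}.\tag{10}$$

Give node $i$ a label $(k_i,\sigma_i)\in\{1,\dots,q\}\times\{\pm1\}$. Call the labeling *balanced* if each label has between $n/(4q)$ and $n/q$ nodes. For a balanced labeling $g$, put

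$$P(g,G)_{ij}=\rho/2+\varepsilon\sigma_i\sigma_jG_{k_ik_j},\qquad\varepsilon^2=C_4\rho s/n^2.$$

For small $c_*$ we have $\varepsilon\le\rho/16$. Fix $G_0\in\Omega$. For each of the matrices $G$, $3G_0$ and $3G_0+G$, the probabilities lie in $[\rho/4,3\rho/4]$, and nodes with different labels have $d(i,j)\asymp n\varepsilon^2$. Eras built from these matrices therefore satisfy the row distance condition with an absolute $L$.

Suppose that each community of a partition $g'$ has at most $3/4$ of its nodes in any one community of $g$. Lemma 2.1 then gives

$$\ell(P(g,G),g')\ge cn^2\varepsilon^2/\rho\ge s,\tag{11}$$

once $C_4$ is large. This covers the partition with a single community.

We use the standard second moment bound. Suppose that independent Bernoulli$(p_e)$ variables have their means shifted by a random vector $\upsilon$. With $\upsilon'$ an independent copy, the resulting mixture satisfies

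$$1+\chi^2=\mathbb E\prod_e\Big(1+\frac{\upsilon_e\upsilon'_e}{p_e(1-p_e)}\Big)\le\mathbb E\exp\sum_e\frac{\upsilon_e\upsilon_e'}{p_e(1-p_e)}.\tag{12}$$

Apply this to $m\le2w$ networks with base probabilities in $[\rho/4,3\rho/4]$, a fixed balanced $g$, and the common shift $\varepsilon\sigma_i\sigma_jG_{k_ik_j}$. The exponent has the form $\sum_{k\le l}v_{kl}G_{kl}G'_{kl}$, with $|v_{kl}|\le Cms/q^2$. The trivial bound and (10) give

$$\log(1+\chi^2)\le C\min\{ws,w^2s^2/K^2\}\le Cw/r,\qquad r=r(s).\tag{13}$$

Below, a *random regime* is an interval on which $P_t=P(g,G)$, with its own independent $G$. A *flat* network has all probabilities equal to $\rho/2$.

**Part 2: proof of (a).** Assume $u\ge1$, and write $u=jw+v$ with $0\le v<w$. Let $g^-$ have label counts as equal as possible. Obtain $g^+$ by flipping $\sigma_i$ on half of each community, rounded down. Both labelings are balanced, and (11) applies with $g=g^-$ and $g'=g^+$.

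Put $\tau_0=2\Delta$. We define three mixtures. All use $P(g^-,3G_0)$ up to time $\tau_0-w$, and $P(g^+,3G_0)$ after time $\tau_0+u+w$. In between, they are as follows.

- $\mathbb P_1$ has random regimes with $g^-$, first one of length $w+v$ and then $j$ of length $w$. One random regime of length $w$ with $g^+$ follows.
- $\mathbb P_0$ has one random regime of length $w$ with $g^-$. Random regimes with $g^+$ follow, first $j$ of length $w$ and then one of length $w+v$.
- $\mathbb Q$ has one random regime of length $w$ with $g^-$, then $u$ flat networks, then one random regime of length $w$ with $g^+$.

The sequences under $\mathbb P_0$ and $\mathbb P_1$ are admissible. Their era boundaries are $\tau_0$ and $\tau_0+u$ respectively, with $\delta\ge s$.

Let $I(m)$ be the Kullback–Leibler divergence of a random regime of length $m$, with labeling $g^-$, from $m$ flat networks. The increment $I(m+1)-I(m)$ is the expected divergence of the conditional law of one network, given $m$ others, from the flat law. By exchangeability and convexity of the divergence, it is nondecreasing in $m$. Hence, by (13),

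$$\mathrm{KL}(\mathbb P_1\|\mathbb Q)=jI(w)+I(w+v)-I(w)\le\frac uwI(2w)\le\frac{Cu}r\le Cc_*.$$

The same bound holds for $\mathbb P_0$. For small $c_*$, Pinsker's inequality gives $\mathrm{TV}(\mathbb P_0,\mathbb P_1)\le1/2$, and Le Cam's two-point argument proves the claim.

If $r\le w$, then $j=0$ and there are exactly three changes. The middle one has $\kappa\ge s$ by (11). So do the outer ones, since $|3G_0-G|\ge2$ entrywise.

**Part 3: the logarithmic terms.** It suffices to find a mixture of alternatives with $\chi^2\le1/4$, since then $\mathrm{TV}\le1/4$. Placing a perturbation uniformly in one of $N$ disjoint time slots divides its $\chi^2$ by $N$.

For (c), take the constant sequence $P(g,3G_0)$. Replace it by $P(g,3G_0+G)$ on one slot $(iw,(i+1)w]$, where $1\le i\le\lfloor T/w\rfloor-2$. Both changes have $\kappa\ge s$. By (13), $\chi^2\le(T/w)^{1/2}/(T/w-3)\le1/4$.

For (b), take the flat sequence with a single community. The perturbation is an era of length $\Delta$ with a balanced labeling. It consists of $\lfloor\Delta/w\rfloor$ random regimes with lengths in $[w,2w)$. By (11), its boundaries have $\delta\ge s$.

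Suppose first that $\log(T/\Delta)\ge n\log K$. Fix the labeling, and place the era in one of the first $\lfloor T/\Delta\rfloor-1$ slots of length $\Delta$. By (13),

$$\chi^2\le\frac{e^{C\Delta/r}}{T/\Delta-2}\le\frac{(T/\Delta)^{1/2}}{T/\Delta-2}\le\frac14.$$

In the remaining case, $\Delta\le2c_*r\,n\log K$. Place the era at the start. Draw the labels independently and uniformly, conditioned on balance. Balance has probability at least $1/2$, by Chernoff's bound. Parts 4 and 5 bound $\chi^2$ for this mixture.

**Part 4: the overlap of two labelings.** For independent labelings $g,g'$, put

$$W_{kl}=\sum_i\sigma_i\sigma_i'\mathbf1\{k_i=k,\ k_i'=l\},\qquad O=\frac qnW,\qquad Z=\|O\|_F^2,\qquad Y=\frac{nZ\log K}q.$$

Under balance, the absolute row and column sums of $O$ are at most 2, so $\|O\|_{op}\le2$. We claim that

$$\mathbb P\big(Y>C(q\log K+y)\big)\le Ce^{-y}\qquad(y\ge0).\tag{14}$$

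Let $\nu=n/q^2\ge4\log K$ and $J(y)=|y|\log(1+|y|/\nu)$. Put

$$X_1=\sum_{k,l}J(W_{kl}),\qquad X_2=\sum_{k,l}(J(W_{kl})-\nu)_+.$$

First drop the conditioning and replace $n$ by a Poisson$(n)$ number of nodes. The $W_{kl}$ are then independent, with log moment generating function $\nu(\cosh t-1)$. Chernoff's bound at $t=\log(1+|y|/\nu)$ gives $\mathbb P(J(W_{kl})\ge a)\le2e^{-a/2}$. Therefore

$$\mathbb Ee^{X_1/4}\le3^{q^2},\qquad\mathbb Ee^{X_2/4}\le(1+2e^{-\nu/2})^{q^2}\le2.$$

Both exponentials are convex functions of $W$, which is a sum of independent centered matrices. Their expectations thus increase with the number of nodes. Since $\mathbb P(\mathrm{Poisson}(n)\ge n)\ge1/2$, returning to $n$ nodes costs a factor 2. Conditioning both labelings on balance costs a further factor 4.

For $|y|\le2\nu q$, treating $|y|\le2\nu$ and $|y|>2\nu$ separately gives

$$y^2\le2\nu J(y)+\frac{4\nu q}{\log(1+2q)}(J(y)-\nu)_+.$$

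Under balance $|W_{kl}|\le2\nu q$, so $nZ\le2X_1+4qX_2/\log K$. Markov's inequality now proves (14).

**Part 5: the second moment.** Put $\omega=\Delta ws^2/n^2$. If the first term of (1) is the larger, then $\Delta s\le4c_*n\log K$, and $w\le\Delta/\log^2K$ gives $\omega\le16c_*^2$. Otherwise $\omega\le4c_*K^2\log K/n$. In both cases $\omega\le Cc_*$.

Fix $g,g'$, and put $a=ws/q^2$. One regime contributes $a'X-X'$ to the exponent in (12), where $0<a'\le Ca$ and $X=\langle G,OG'O^T\rangle_F$. The term $X'$ removes the pairs $i=j$. It is symmetrically distributed and bounded by $Cws/n$. By Cauchy–Schwarz,

$$\log\mathbb Ee^{a'X-X'}\le\tfrac12\Psi+C(ws/n)^2,\qquad\Psi=\log\mathbb Ee^{2a'X}.$$

We bound $\Psi$ in three ways. First, $|X|\le\|G\|_{op}\|G'\|_{op}Z$, so $\Psi\le CaqZ$. Second, (10) gives

$$\Psi\le\log\mathbb E\exp\big(Ca^2\|OG'O^T\|_F^2\big)\le Ca^2qZ.\tag{15}$$

Third, the entries of $OG'O^T$ are linear forms in $G'$, and their squared coefficient norms sum to at most $2Z^2$. By (10), a form $X_0$ with unit coefficient norm has $\mathbb Ee^{tX_0^2}\le e^{Ct}$ for $0\le t\le c$. Applying Jensen's inequality to the middle term of (15) shows that $\Psi\le Ca^2Z^2$ whenever $aZ\le c$.

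Sum over the regimes. We obtain $1+\chi^2\le\mathbb Ee^{\Xi}$, where $\Xi$ depends on $g,g'$. The first two bounds give

$$\Xi\le C\frac{\Delta}{r}\frac Zq+C\omega\le Cc_*(Y+1).$$

Let $R$ be a large constant. If $Y\le Rq\log K$, then $Z\le Rq^2/n$ and $aZ\le R\sqrt\omega$. For small $c_*$ the third bound applies, and gives $\Xi\le CR^2\omega$.

For $y\ge Rq\log K$, (14) gives $\mathbb P(Y>y)\le Ce^{-cy}$. For small $c_*$, the event $Y>Rq\log K$ therefore contributes at most $Ce^{-cR}$ to $\mathbb Ee^\Xi$. Hence

$$1+\chi^2\le e^{CR^2c_*}+Ce^{-cR}.$$

Choosing $R$ large and then $c_*$ small gives $\chi^2\le1/4$, which completes the proof of (b). □
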